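\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dwait}{\tau_{\mathrm{w}}}
\newcommand{\dIF}{\tau_{\mathrm{w}}^{\mathrm{IF}}}
\newcommand{\dvp}{\mathcal{D}}

\begin{document}
\title{Delay Violation Probability of Parallel HARQ:\\
Two-Sided Bounds Uniform in the Round-Trip Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latency guarantees in 5G are commonly expressed through the delay violation probability (DVP). For hybrid automatic repeat request (HARQ) with parallel processes, the exact queueing model grows exponentially with the round-trip time (RTT). Tractable DVP models therefore compute the waiting delay as if feedback were immediate. We determine the order of the error that this causes. We consider Bernoulli arrivals, an unlimited buffer, periodically blocked slots, and a finite limit of $M\ge3$ attempts with nonincreasing error rates in $(0,1)$. For an RTT of $R$ slots and a spare capacity of $g$ per slot, we prove that the probability of waiting at least $k$ slots is $\exp\{-\theta k-\Theta(\min\{gk,g^2R\})+O(1)\}$, where $\theta$ is the immediate-feedback exponent. The implied constants depend only on the error rates, a bound on the unevenness of the blocking pattern, and a positive lower bound on the arrival rate. Hence the immediate-feedback model bounds the DVP up to a single constant factor, for all RTTs, all delay targets, and loads arbitrarily close to capacity. It gives the whole waiting-delay tail to within a bounded factor if and only if $R=O(g^{-2})$. The constant-factor upper bound also holds for $M=2$, where an example shows that the factor cannot be replaced by one.
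\end{abstract}

\section{Introduction}
Industrial control and other real-time services over 5G require packets to be delivered before a deadline with high probability. The usual measure is the delay violation probability (DVP). It depends on the time a packet waits for its first transmission, on the retransmissions it needs, and on the slots lost to control signaling (CS).

Hybrid automatic repeat request (HARQ) ties these contributions together. The outcome of an attempt is known only after a round-trip time (RTT) of $R$ slots. Meanwhile, parallel processes send other packets. A retransmission then takes priority over new traffic, so the service offered to the buffer depends on what the buffer sent in earlier round trips. With at most $M$ attempts per packet, an exact Markov description needs on the order of $M^R$ states for each queue length.

Moothedath \emph{et al.}~\cite{moothedath} and Seo \emph{et al.}~\cite{seo} obtain tractable DVP models by keeping the RTT in the service delay only. Their waiting delay comes from an \emph{immediate-feedback} (IF) queue, in which a failed packet is repeated in the next data slot. The result is proposed as an upper bound and agrees with their simulations. This leaves two questions. Can the IF queue underestimate the DVP by a factor that grows with the RTT, the load, or the delay target? When does it have the right order of magnitude? We answer both by bounding the waiting delay of the parallel system itself from above and below.

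\subsection{Related Work}
One line of work treats selective-repeat ARQ exactly, by recording the outstanding transmissions in the state~\cite{konheim,anagnostou,badia}. The ideal selective-repeat approximation~\cite{anagnostou,kim} avoids this state by decoupling the queue from its past transmissions. When all attempts have the same error rate $p$, each slot generates a retransmission with conditional probability at most $p$, which underlies the ARQ comparison in~\cite{moothedath}. Under incremental redundancy, this argument must use the largest error rate, and it loses both the delay exponent and part of the stability region.

A second line derives effective capacities and delay bounds for HARQ that serves one packet at a time~\cite{akin,larsson}. Our exponent $\theta$ is the classical Cram\'er--Lundberg exponent of such a queue~\cite{kingman,asmussen}. Martingale bounds extend to Markov-modulated queues~\cite{duffield,poloczek}, and Fan \emph{et al.}~\cite{fan} refine tail bounds by iterating the exact dynamics. For parallel HARQ, these methods operate on the full pipeline state and do not by themselves control the dependence on $R$.

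Bounds uniform in the number of servers are known for the $GI/GI/n$ queue, through Gamarnik and Goldberg~\cite{gamarnik}, Li and Goldberg~\cite{li}, and Hong~\cite{hong}. They use the fact that adding jobs cannot shorten a wait. Parallel HARQ lacks this property. For example, let $R=2$ and let each packet need two attempts. If packets arrive in slots $0$ and $2$, the second one waits. An additional arrival in slot $-2$ moves the first packet to slots $1$ and $3$, and the second one no longer waits.

Our proof combines the standard exponential change of measure~\cite{asmussen} with slot-dependent weights fitted to the idle slots of each sample path. The weights in~\eqref{eq:H} were suggested by the discrete-time form of Burke's theorem~\cite{hsu}. The threshold that we obtain has the square-root form of Halfin and Whitt~\cite{halfin}, and the gain beyond it resembles the multiplexing gain in~\cite{duffield}.

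\subsection{Contributions}
Under the assumptions of Section~\ref{sec:model}, with constants that depend on the error rates, on the unevenness of the blocking, and on a lower bound on the arrival rate, we prove the following.
\begin{enumerate}
\item For every finite $M\ge3$, we give matching bounds on the waiting-delay tail and the DVP. They hold simultaneously for all RTTs and delay targets, and for loads arbitrarily close to capacity (Theorems~\ref{thm:wait} and~\ref{thm:dvp}).
\item For every finite $M\ge2$, the IF model is an upper bound up to a constant factor. For $M\ge3$ and spare capacity $g$, its worst-case overestimate of the waiting-delay tail is $\exp\{\Theta(g^2R)+O(1)\}$ (Corollary~\ref{cor:if}).
\item The IF waiting delay does not always dominate the true one. With $M=2$ and periodic CS, the ratio of the tails can approach $4/3$ (Proposition~\ref{prop:example}).
\end{enumerate}

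Section~\ref{sec:model} describes the system, Section~\ref{sec:analysis} states the bounds, Section~\ref{sec:eval} evaluates the IF model, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices. Table~\ref{tab:notation} collects the notation.

\begin{table}[t]
\centering
\caption{Main notation.}
\label{tab:notation}
\begin{tabular}{|l|l|}
\hline
Notation & Description\\\hline
$f$, $f_0$ & Arrival probability per slot, and a lower bound on it\\
$M$, $p_m$ & Attempt limit, and error rate of attempt $m$\\
$X$, $G_i$ & Number of attempts of a packet, and $\Pb(X>i)$\\
$R$ & RTT in slots\\
$\xi$, $\beta$, $B$ & Period, data fraction and unevenness of the slot pattern\\
$g$ & Spare capacity $\beta-f\E X$\\
$Q_s$, $I_s$ & Backlog at the start of slot $s$, and idle indicator\\
$\dwait$, $\dIF$ & Waiting delay, and its value for $R=1$\\
$\theta$ & IF delay exponent\\
$\dvp(d)$ & DVP for a target of $d$ slots\\\hline
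\end{tabular}
\end{table}

\section{System Model}\label{sec:model}
We use the slotted link of~\cite{seo}, with an unlimited buffer and a general periodic pattern of blocked slots. Slots are indexed by $s\in\mathbb Z$, and all intervals are intervals of slots. For a sequence $Y_s$, we write $Y(J)=\sum_{s\in J}Y_s$.

Let $b_s=1$ for a data slot and $b_s=0$ for a blocked slot. This deterministic sequence has period $\xi$ and mean $\beta$, and
\begin{equation}\label{eq:B}
\bigl|b(J)-\beta|J|\bigr|\le B\quad\text{for every interval }J.
\end{equation}
One CS slot per period corresponds to $\beta=1-1/\xi$ and $B=1$. Periodic time-division duplex patterns and links without blocking are also covered.

The arrival indicators $A_s$ are independent Bernoulli$(f)$ variables. A packet can be sent in its arrival slot. Its $m$th attempt fails with probability $p_m$, independently of the past, and it is discarded after $M$ failures. We assume
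\[
2\le M<\infty,\qquad 1>p_1\ge\dots\ge p_M\ge0,\qquad p_{M-1}>0.
\]
With decoding delay $\tau_{\mathrm d}$ and feedback delay $\tau_{\mathrm f}$, the RTT is $R=1+\tau_{\mathrm d}+\tau_{\mathrm f}$, assumed to be an integer. If attempt $m<M$ fails in slot $s$, the next attempt becomes pending in slot $s+R$.

A data slot carries the oldest pending retransmission, if there is one. Otherwise it carries the oldest new packet. If there is neither, it is \emph{idle}, and we set $I_s=1$. In all other slots, $I_s=0$. The number of HARQ processes is not a constraint. We denote by $Q_s$ the number of packets that arrived before slot $s$ and were not transmitted before it.

The number $X\le M$ of attempts of a packet has $G_i\triangleq\Pb(X>i)=p_1\cdots p_i$ for $0\le i<M$, and $G_M=0$. Errors can be generated by an independent uniform variable in each slot, or by an independent copy $X_s$ of $X$ for each arrival slot. We use both descriptions. We assume
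\[
f\ge f_0>0,\qquad g\triangleq\beta-f\E X>0.
\]
In particular, $g<1$, $\beta>f_0$ and $f<1/(1+p_1)$.

\emph{Throughout, $c$ and $C$, with or without subscripts, are positive constants that depend only on $\bm p=(p_1,\dots,p_M)$, $B$ and $f_0$.} Those without subscripts may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

Two elementary facts will be used. First, at most $b_{s-R}$ retransmissions become pending in slot $s$. By~\eqref{eq:B}, at most $2B$ pending retransmissions are carried over any slot boundary, and each is deferred by at most $C$ slots.

Second, let $U_t$ be the number of transmissions still owed at the start of slot $t$ to earlier arrivals. In an idle slot, every unfinished packet is awaiting feedback, so at most $MR$ transmissions are owed. Going back to the last idle slot gives
\begin{equation}\label{eq:U}
U_t\le MR+B+\sup_{n\ge0}\sum_{s=t-n}^{t-1}(A_sX_s-\beta).
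\end{equation}
The supremum has finite mean, and the empty state is reachable from every state. The system therefore has a unique periodically stationary regime, in which we work. In it, $\E Q_t<\infty$ and idle slots occur arbitrarily far in the past.

Let $W_t$ be the smallest $n\ge0$ such that $t+n$ is a data slot not used by a packet that arrived before $t$. This is the waiting delay of an arrival in slot $t$. It does not depend on arrivals in slots $s\ge t$. The waiting delay of a typical packet thus satisfies
\[
\Pb(\dwait\ge k)=\frac1\xi\sum_{t=0}^{\xi-1}\Pb(W_t\ge k).
\]
We write $\dIF$ for the waiting delay of the same system with $R=1$. The DVP $\dvp(d)$ is the probability that a typical packet is not decoded within $d$ slots of its arrival. Discarded packets count as violations.

\section{DVP Bounds for Parallel HARQ}\label{sec:analysis}
We first bound the fluctuations of the backlog with constants that are crude but independent of $R$. These bounds control the error terms in a sharp exponential inequality for the waiting delay. We then add the service delay.

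\subsection{Slot-level fluctuations of the backlog}
Let $Z^m_s$ indicate that slot $s$ carries an $m$th attempt, and let $F^m_s$ indicate that it carries one that fails. Define the noise sequences
\[
\zeta^0_s=A_s-f,\qquad \zeta^m_s=F^m_s-p_mZ^m_s\quad(1\le m<M).
\]
For $J=[u,t)$, put $\nabla Q(J)=Q_t-Q_u$ and
\[
D(J)=\max_{J'\subseteq J}\nabla Q(J'),\qquad
\Xi(J)=1+\sum_{i=0}^{M}\sum_{m=0}^{M-1}\max_{J'\subseteq J-iR}|\zeta^m(J')|.
\]
The maxima run over subintervals, including the empty one. Thus $D(J)$ is the largest rise of the backlog within $J$.

Call a law $\Pb'$ \emph{$\eta$-perturbed before $t$} if it is obtained by replacing $f,p_1,\dots,p_{M-1}$ in finitely many slots by other deterministic probabilities, and the changes in slots before $t$ are at most $\eta$.

\begin{lemma}\label{lem:fluct}
There are numbers $h_n\ge0$, depending only on $\bm p$, with $h_0=1$ and $\sum_n(1+n)h_n\le C$, such that for every interval $J$,
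\begin{gather}
\Bigl|\sum_{i=0}^{M-1}G_i\nabla Q(J-iR)+g|J|-I(J)\Bigr|\le C\,\Xi(J),\label{eq:balance}\\
D(J)\le C\sum_{n\ge0}h_n\,\Xi(J-nR).\label{eq:rise}
\end{gather}
If $\Pb'$ is $\eta$-perturbed before $t$, then for $J\subset(-\infty,t)$ and $\alpha\ge0$,
\begin{equation}\label{eq:Dmom}
\E'e^{\alpha D(J)}\le C\exp\{C\alpha(1+\eta|J|+\alpha|J|)\}.
\end{equation}
Moreover, there is a constant $c_0$ such that, if $\eta\le c_0g$,
\begin{equation}\label{eq:Qmom}
\E'e^{c_0gQ_s}\le C\quad\text{for all }s\le t.
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:fluct}.

\subsection{Waiting delay}
Let $a(v)=1-f+fv$. Define $z>1$, $w$, $\theta$ and $\ell^*$ by
\begin{equation}\label{eq:root}
a(\E z^X)=z^\beta,\qquad w=\E z^X,\qquad\theta=\beta\log z,\qquad\ell^*=\log w.
\end{equation}
The root exists and is unique, because $y\mapsto\log a(\E e^{yX})-\beta y$ is convex, vanishes at $0$ with slope $-g$, and tends to infinity. Since $fp_1z^2\le z$, we have $z\le C$. The second derivative of this function is the variance of an exponential tilt of $A_sX_s$, and it lies in $[c,C]$ on $[0,\log z]$. Consequently,
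\begin{equation}\label{eq:scale}
\log z\asymp\theta\asymp\ell^*\asymp g.
\end{equation}

Assign a deterministic \emph{price} $\lambda(s)\ge0$ to each slot, with $\lambda(s)=0$ except at finitely many $s<0$. Define the weight $x_m(s)$ of an $m$th attempt in slot $s$ by
\begin{equation}\label{eq:weights}
x_m(s)=e^{\lambda(s)}r_m(s),\qquad r_M(s)=1,\qquad
r_m(s)=1-p_m+p_mx_{m+1}(s+R)\quad(m<M).
\end{equation}
All weights equal one for $s\ge0$ and for $s$ sufficiently negative. Backward induction and the ordering of the $p_m$ give $x_1(s)\ge\dots\ge x_M(s)=e^{\lambda(s)}$. Write
\[
v_s=x_1(s),\qquad\ell(s)=\log v_s,\qquad
\Gamma(s)=\Bigl(\max_m\log\frac{x_m(s)}{x_m(s-1)}\Bigr)^+ .
\]
The product
\begin{equation}\label{eq:Lambda}
\Lambda=\prod_s\biggl[\frac{v_s^{A_s}}{a(v_s)}\prod_{m<M}\frac{x_{m+1}(s+R)^{F^m_s}}{r_m(s)^{Z^m_s}}\biggr]
\end{equation}
is the likelihood ratio of the law in which slot $s$ has arrival probability $fv_s/a(v_s)$ and error rates $p_mx_{m+1}(s+R)/r_m(s)$.

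Finally, put $\hat f=(z-1)/(w-1)$ and $\hat a(v)=1-\hat f+\hat fv$, and define
\begin{gather}
\omega_m=\hat fG_{m-1}z^{m-1},\qquad
H(s)=1+\frac1z\sum_{m=2}^M\omega_m\bigl(x_m(s)-1\bigr),\label{eq:H}\\
\chi_s=\log a(v_s)-\beta\log\Bigl(z-\frac{z-\hat a(v_s)}{H(s)}\Bigr).\label{eq:chi}
\end{gather}
Since $w-1=(z-1)\sum_{i<M}G_iz^i$, the numbers $\omega_1,\dots,\omega_M$ sum to one, and $c\le\hat f\le1$.

\begin{lemma}\label{lem:path}
For any such prices, almost surely,
\begin{equation}\label{eq:path}
\ell(-1)Q_0\le\log\Lambda+\sum_s\chi_s+\sum_s\lambda(s)I_s
+\sum_{s<0}\bigl(\ell(s)-\ell(s-1)\bigr)^+Q_s+3B\sum_s\Gamma(s).
\end{equation}
Whenever $v_s\le w$,
\begin{equation}\label{eq:sign}
\chi_s\le-\beta\log\Bigl[1+\Bigl(\frac{z}{\hat a(v_s)}-1\Bigr)\Bigl(1-\frac1{H(s)}\Bigr)\Bigr]\le0.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:path}. The sign in~\eqref{eq:sign} prevents a cost from accumulating over the $R$ slots of the pipeline. To use~\eqref{eq:path}, prices should be placed on busy stretches, and $\ell$ should increase only where the backlog is small. Appendix~\ref{app:upper} constructs such prices and sums over the possible constructions. Together with the lower bound of Appendix~\ref{app:lower}, this gives the main result.

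\begin{theorem}\label{thm:wait}
Under the assumptions of Section~\ref{sec:model}, let $\Phi(k)=\min\{gk,g^2R\}$. If $M\ge3$, then for all integers $R\ge1$ and $k\ge0$ and all $f\in[f_0,\beta/\E X)$,
\begin{equation}\label{eq:main}
c\,e^{-\theta k-C\Phi(k)}\le\Pb(\dwait\ge k)\le C\,e^{-\theta k-c\Phi(k)}.
\end{equation}
If $M=2$, the lower bound holds as stated, and the upper bound holds with $c\Phi(k)$ omitted. The constants depend only on $\bm p$, $B$ and $f_0$.
\end{theorem}
Summing over $k$ and using~\eqref{eq:scale} shows that $\E\dwait\asymp1/g$, uniformly in the RTT.

\subsection{Service delay and total DVP bounds}
A packet is decoded at attempt $m$ with probability $\pi_m=G_{m-1}(1-p_m)$ and is discarded with probability $p_{\mathrm{loss}}=p_1\cdots p_M$. These outcomes are independent of its waiting delay. If it is decoded at attempt $m$, its service delay is $(m-1)R+1+\tau_{\mathrm d}$, plus a total deferral between $0$ and $C$ slots. Put
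\[
k_m=\max\{0,\lfloor d-\tau_{\mathrm d}-(m-1)R\rfloor\}.
\]
Such a packet is late if $\dwait\ge k_m$, and only if $\dwait\ge k_m-C$. Shifting $k$ by a constant changes both sides of~\eqref{eq:main} by constant factors. This proves the following theorem.

\begin{theorem}\label{thm:dvp}
Under the assumptions of Theorem~\ref{thm:wait}, for every delay target $d$,
\[
c\sum_{m=1}^M\pi_me^{-\theta k_m-C\Phi(k_m)}
\le\dvp(d)-p_{\mathrm{loss}}\le
C\sum_{m=1}^M\pi_me^{-\theta k_m-c\Phi(k_m)},
\]
with $c\Phi(k_m)$ omitted when $M=2$.
\end{theorem}

\section{Evaluation of the Immediate-Feedback Model}\label{sec:eval}
We compare the true system with the model that combines the exact IF waiting delay with the RTT-dependent service delay:
\[
\dvp^{\mathrm{IF}}(d)=p_{\mathrm{loss}}+\sum_{m=1}^M\pi_m\Pb(\dIF\ge k_m).
\]
This isolates the IF step of~\cite{moothedath,seo} from their finite buffer and from the further approximations for CS in~\cite{seo}.

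\subsection{Impact of the RTT and the load}
For $R=1$ we have $\Phi\le1$, so Theorem~\ref{thm:wait} gives $\Pb(\dIF\ge k)\asymp e^{-\theta k}$. Comparing this with Theorems~\ref{thm:wait} and~\ref{thm:dvp} yields the following.

\begin{corollary}\label{cor:if}
Under the assumptions of Section~\ref{sec:model}, for all $R$, $k$ and $d$,
\[
\Pb(\dwait\ge k)\le C\,\Pb(\dIF\ge k),\qquad
c\,e^{-Cg^2R}\,\dvp^{\mathrm{IF}}(d)\le\dvp(d)\le C\,\dvp^{\mathrm{IF}}(d).
\]
If $M\ge3$, then also
\[
c\,e^{cg^2R}\le\sup_{k\ge0}\frac{\Pb(\dIF\ge k)}{\Pb(\dwait\ge k)}\le C\,e^{Cg^2R}.
\]
\end{corollary}

For $M\ge3$ there are thus two regimes. If $R=O(g^{-2})$, the IF queue gives the entire waiting-delay tail to within a bounded factor. If $R\gg g^{-2}$, the true tail decays at a rate exceeding $\theta$ by a constant factor over the range $1/g\ll k\lesssim gR$. The rate returns to $\theta$ for $k\gg gR$.

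\subsection{Impact of periodic CS}
First attempts are twice as frequent just after a CS slot, in light traffic. For some RTTs, their retransmissions fall just before the next CS slot. The IF queue misses this alignment.

\begin{proposition}\label{prop:example}
Let $M=2$, let one slot in every $\xi\ge4$ be blocked, and let $R=\xi-2$. Then
\[
\lim_{f\downarrow0}\frac{\Pb(\dwait\ge2)}{\Pb(\dIF\ge2)}=\frac43 .
\]
\end{proposition}
The proof is in Appendix~\ref{app:example}. Hence the first inequality of Corollary~\ref{cor:if} is false in general with $C=1$.

\section{Conclusion}\label{sec:conclusion}
For truncated parallel HARQ with Bernoulli arrivals and periodic blocking, immediate feedback underestimates the DVP by at most a constant factor. The factor does not grow with the RTT or the delay target, or as the load approaches capacity. With three or more attempts, the true waiting-delay tail is the IF tail times $\exp\{-\Theta(\min\{gk,g^2R\})+O(1)\}$. The constants produced by the proof are large, so the results establish scaling laws and do not supply a numerical safety margin. We do not treat finite buffers or persistent retransmission, and we do not claim uniformity as $f\to0$.

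\appendices

\section{Proof of Lemma~\ref{lem:fluct}}\label{app:fluct}
Since at most $2B$ retransmissions are carried over a slot boundary,
\[
Z^1(J)=f|J|+\zeta^0(J)-\nabla Q(J),\qquad
\bigl|Z^{m+1}(J)-p_mZ^m(J-R)-\zeta^m(J-R)\bigr|\le2B.
\]
Hence $Z^{i+1}(J)$ differs from $G_i[f|J|-\nabla Q(J-iR)]$ by at most $C\Xi(J)$. Sum over $0\le i<M$, and use $\sum_mZ^m(J)=b(J)-I(J)$ and~\eqref{eq:B}. This gives~\eqref{eq:balance}. Only shifts by at most $(M-1)R$ were used, so the same error bound $C\Xi(J)$ is valid for the interval $J-R$.

For $1\le i\le M$, put $\kappa_i=p_1G_{i-1}-G_i$. These numbers are nonnegative, and their sum is
\[
\kappa=1-(1-p_1)\E X\le p_1<1.
\]
Subtract $p_1$ times the balance for $J-R$ from the balance for $J$. If $J$ has no idle slot, dropping the term $-p_1I(J-R)$ gives
\begin{equation}\label{eq:contract}
\nabla Q(J)\le\sum_{i=1}^M\kappa_i\nabla Q(J-iR)-(1-p_1)g|J|+C\Xi(J).
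\end{equation}

The backlog is zero just after an idle slot. The maximum defining $D(J)$ is therefore attained on a subinterval without idle slots, and
\[
D(J)\le\sum_i\kappa_iD(J-iR)+C\Xi(J).
\]
Iterate this inequality. After $j$ iterations the remainder is at most $\kappa^j|J|$. This proves~\eqref{eq:rise} with $\sum_nh_ny^n=(1-\sum_i\kappa_iy^i)^{-1}$. These coefficients have the stated properties.

Under $\Pb'$, each $\zeta^m_s$ with $s<t$ is bounded by one in absolute value, and its conditional mean given earlier slots is at most $\eta$ in absolute value. The Azuma--Hoeffding moment bound, Doob's maximal inequality and H\"older's inequality give
\begin{equation}\label{eq:Ximom}
\E'e^{\alpha\Xi(J)}\le C\exp\{C\alpha(1+\eta|J|+\alpha|J|)\}.
\end{equation}
Jensen's inequality applied to~\eqref{eq:rise} now gives~\eqref{eq:Dmom}.

For~\eqref{eq:Qmom}, apply~\eqref{eq:contract} to the slots strictly between $s$ and the last idle slot before $s$. We obtain
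\[
Q_s\le\sum_i\kappa_iQ_{s-iR}+\tilde Q_s,\qquad
\tilde Q_s=\sup_{n\ge0}\{C\Xi([s-n,s))-(1-p_1)gn\}.
\]
Let $K=\lceil g^{-2}\rceil$, and split the supremum into the ranges $jK\le n<(j+1)K$. By~\eqref{eq:Ximom},
\[
\E'e^{\alpha\tilde Q_s}\le C\sum_{j\ge0}
\exp\{C\alpha+C\alpha(\eta+\alpha)(j+1)K-\alpha(1-p_1)gjK\}.
\]
For a sufficiently small constant $c'$, this is at most $C$ when $\alpha=c'g$ and $\eta\le c'g$.

The law $\Pb'$ has a bounded density with respect to $\Pb$, so $\sup_s\E'Q_s<\infty$. The remainder in the iteration of the inequality for $Q_s$ thus tends to zero in mean, and $Q_s\le\sum_nh_n\tilde Q_{s-nR}$. Since $\sum_nh_n=1/(1-\kappa)$, Jensen's inequality gives~\eqref{eq:Qmom} with $c_0=(1-\kappa)c'$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}
Let $Q^1_s=Q_s$. For $m\ge2$, let $Q^m_s$ count the pending $m$th attempts carried over into slot $s$. Then
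\[
Q^1_{s+1}-Q^1_s=A_s-Z^1_s,\qquad Q^m_{s+1}-Q^m_s=F^{m-1}_{s-R}-Z^m_s .
\]
Substitute $\log r_m=\log x_m-\lambda$ in~\eqref{eq:Lambda}, including the trivial factor $r_M=1$, and sum by parts:
\begin{equation}\label{eq:parts}
\log\Lambda=-\sum_{s,m}Q^m_s\log\frac{x_m(s)}{x_m(s-1)}
+\sum_s\lambda(s)(b_s-I_s)-\sum_s\log a(v_s).
\end{equation}
The term $(s,m)=(0,1)$ contributes $\ell(-1)Q_0$. The terms with $m\ge2$ contribute at least $-2B\sum_s\Gamma(s)$. Applying~\eqref{eq:B} to the intervals forming each level set of $\lambda$ gives
\[
\sum_s\lambda(s)(b_s-\beta)\ge-B\sum_s(\lambda(s)-\lambda(s-1))^+\ge-B\sum_s\Gamma(s),
\]
where we used $x_M=e^\lambda$. Thus~\eqref{eq:path} holds with $\sum_s[\log a(v_s)-\beta\lambda(s)]$ in place of $\sum_s\chi_s$.

These two sums are equal. Indeed, $\omega_mp_m=\omega_{m+1}/z$ for $m<M$, so $\sum_m\omega_mr_m(s)=H(s+R)$. Multiplying by $e^{\lambda(s)}$ yields
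\[
e^{\lambda(s)}H(s+R)=\sum_m\omega_mx_m(s)=\hat a(v_s)+z(H(s)-1)
=H(s)\Bigl(z-\frac{z-\hat a(v_s)}{H(s)}\Bigr).
\]
Take logarithms and sum over $s$. The terms $\log H(s+R)-\log H(s)$ cancel, because $H=1$ outside a finite set. This proves~\eqref{eq:path}.

Finally, $a(v)^{1/\beta}$ is convex and agrees with the affine function $\hat a(v)$ at $v=1$ and $v=w$. Hence
\begin{equation}\label{eq:chord}
a(v)\le\hat a(v)^\beta\le z^\beta\qquad(1\le v\le w).
\end{equation}
Since $z-(z-\hat a)/H=\hat a+(z-\hat a)(1-1/H)$ and $H\ge1$, inequality~\eqref{eq:sign} follows.\hfill$\square$

\section{Proof of the Upper Bound in Theorem~\ref{thm:wait}}\label{app:upper}
We may assume $k\ge1$. The assumptions are invariant under shifts of the slot pattern, so it suffices to bound the probability of $\mathcal E=\{W_{-k}\ge k\}$. On this event, $[-k,0)$ has no idle slot.

Let $K=\lceil g^{-2}\rceil$. Partition $\mathcal E$ into events $\mathcal E_j$, where $j\ge0$ is the largest integer such that $[-k-jK,-k)$ has no idle slot. Fix $j$ and put $L=k+jK$.

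By~\eqref{eq:scale} and $p_1<1$, there is a constant $q\in(0,1)$ such that each function $y\mapsto\log(1-p_m+p_me^y)$ has slope in $[0,q]$ on $[0,2\ell^*]$. As long as $\ell\le2\ell^*$, this implies
\begin{equation}\label{eq:q}
\log r_1(s)\le q\,\ell(s+R),\qquad
\log\frac{r_m(s)}{r_m(s-1)}\le q\,\Gamma(s+R).
\end{equation}
Let $\ell_0=\ell^*+\epsilon$ and $v=e^{\ell_0}$, where $|\epsilon|\le c_1g$ will be chosen in Step~5. Take $c_1$ so small that
\[
\ell^*/2\le\ell_0\le2\ell^*,\qquad q\ell_0\le(1+2q)\ell^*/3 .
\]
Let $\delta=c_2g\le(1-q)\ell^*/3$, and put $\ell_n=q\ell_{n-1}+\delta$. Then $\ell_n$ is nonincreasing, and
\begin{equation}\label{eq:levels}
\ell_1\le(2+q)\ell^*/3,\qquad\ell_n\le q^n\ell_0+\delta/(1-q).
\end{equation}
The constant $c_2$ and a constant integer $n_*\ge2$ are fixed in Step~2.

\subsection*{Step 1: Construction of the prices}
We proceed backward in time, dividing the negative slots into \emph{windows} and \emph{plain} slots. Plain slots have price zero. Since $r_1(s)$ depends only on later slots, choosing $\ell(s)$ is equivalent to choosing $\lambda(s)=\ell(s)-\log r_1(s)$.

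The \emph{main window} is $[-L,0)$, and on it $\ell(s)=\ell_0$. By~\eqref{eq:q}, its prices are at least $(1-q)\ell_0\ge\delta$. Earlier slots follow three rules.
\begin{enumerate}
\item The slot just before a window is plain.
\item If $s+1$ is plain and $r_1(s)\ge r_1(s+1)$, then $s$ is plain.
\item If $s+1$ is plain and $r_1(s)<r_1(s+1)$, then $[s-iK,s]$ is a window, where $i\ge0$ is the largest integer such that $[s-iK,s)$ has no idle slot. For $u$ in this window, set
\[
\ell(u)=\max\{\ell(u+1),\,\log r_1(u)+\delta\}.
\]
\end{enumerate}
Put $t_0=0$ and $t_1=-L$. For $n\ge1$, let $t_{n+1}$ be the largest $t\le t_n-R$ such that $t-1$ is plain. Stop at $t_*=t_{n_*}$, and make all slots before $t_*$ plain.

For fixed $j$ and $\epsilon$, the prices are determined by the list $\bm i$ of integers used in Rule~3. Let $\mathcal E_{j,\bm i}$ be the part of $\mathcal E_j$ on which this list occurs. For each fixed list the prices are deterministic, so Lemma~\ref{lem:path} applies.

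\subsection*{Step 2: Size, number of windows, and variation}
\emph{Size.} Since $t_n-1$ is plain, for $n\ge1$ and $s<t_n$ we have
\[
\ell(s)\le\delta+\max_{s\le u<t_n}\log r_1(u).
\]
With~\eqref{eq:q}, backward induction gives $\ell\le\ell_0$ everywhere. Induction on $n$, using $t_n+R\le t_{n-1}$ for $n\ge2$, then gives
\begin{equation}\label{eq:size}
\ell(s)\le\ell_n\qquad(s<t_n,\ n\le n_*).
\end{equation}

\emph{Number of windows.} Call $s$ a \emph{break} if $x_m(s)\ne x_m(s-1)$ for some $m$. Suppose that $s<0$ is not the left end of a window and that $s+R$ is not a break. Then $r_m(s)=r_m(s-1)$ for all $m$. The rules give $\lambda(s)=\lambda(s-1)$, so $s$ is not a break. Consequently, every break $s$ is congruent modulo $R$ to $0$ or to a left end $u\ge s$.

A window in $[t_{n+1},t_n)$, $n\ge1$, has its right end $s$ in $[t_n-R-1,t_n-2]$. These right ends are distinct modulo $R$. By Rule~3, $s+1+R\ge t_n$ is a break. If $N_n$ counts the windows in $[t_n,0)$, it follows that $N_1=1$ and $N_{n+1}\le2N_n+1$. There are thus at most $N\triangleq2^{n_*}$ windows.

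\emph{Variation.} For $s<0$, the quantity $\max_m\log[x_m(s)/x_m(s-1)]$ is nonnegative unless $s-1$ is a right end, in which case it is at least $-\delta$. To see this, use $m=M$ if $s-1$ is plain, and $m=1$ if $\ell(s-1)=\ell(s)$. In the remaining case $\lambda(s-1)=\delta$. Then use $m=M$ and the fact that all prices in windows are at least $\delta$.

Together with~\eqref{eq:q}, this shows that for $s<0$,
\[
\Gamma(s)\le\lambda(s)-\lambda(s-1)+q\Gamma(s+R)+\delta\,\one\{s-1\text{ is a right end}\}.
\]
Put $S(t)=\sum_{s<t}\Gamma(s)$. Summation gives
\[
S(t)\le\lambda(t-1)+N\delta+qS(t+R)\qquad(t\le0).
\]
Since $\Gamma(s)=0$ for $s\ge0$, we obtain $S(0)\le(\ell_0+N\delta)/(1-q)$. By~\eqref{eq:size}, also $S(t_n)\le\ell_n+N\delta+qS(t_{n-1})$. Therefore
\[
S(t_n)\le\Bigl(n+\frac1{1-q}\Bigr)q^n\ell_0+\frac{3N\delta}{(1-q)^2}.
\]
Choose first $n_*$ large and then $c_2$ small, so that
\begin{equation}\label{eq:late}
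S(t_*)\le c_0g/2,\qquad\ell_{n_*-1}\le c_0g .
\end{equation}
Both choices depend only on $\bm p$, $B$ and $f_0$. In particular, $N\le C$ and $\sum_s\Gamma(s)\le C$.

\subsection*{Step 3: Change of measure}
On $\mathcal E_{j,\bm i}$, only the right end of a window can be idle, so $\sum_s\lambda(s)I_s\le N\ell_0\le C$. For $t_*\le s<0$, the inequality $\ell(s)>\ell(s-1)$ is possible only at a left end. For each left end $u$, the interval $[u-K,u)$ contains an idle slot, so $Q_u\le D([u-K,u))$. Lemma~\ref{lem:path} thus gives, on $\mathcal E_{j,\bm i}$,
\begin{equation}\label{eq:cert}
v^{Q_0}\le C\Lambda\exp\Bigl\{\sum_s\chi_s+Y\Bigr\},\qquad
Y=\ell_0\sum_{\text{left ends }u}D([u-K,u))+\sum_{s<t_*}\Gamma(s)Q_s .
\end{equation}

Let $d\Pb'=\Lambda\,d\Pb$. The probabilities in slot $s$ change by at most $\max\{\ell(s),\ell(s+R)\}$. Hence $\Pb'$ is $Cg$-perturbed before $0$ and, by~\eqref{eq:size} and~\eqref{eq:late}, $c_0g$-perturbed before $t_*$.

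Separate the two parts of $Y$ by the Cauchy--Schwarz inequality. For the first, use H\"older's inequality and~\eqref{eq:Dmom} with $\alpha=2N\ell_0\le Cg$ and $|J|=K$. For the second, use Jensen's inequality,~\eqref{eq:late} and~\eqref{eq:Qmom}. The result is
\begin{equation}\label{eq:Y}
\E'e^Y\le C.
\end{equation}

Attach the channel randomness to slots. The event $\mathcal E_{j,\bm i}$ is independent of the arrivals in $[-k,0)$. On it, none of these arrivals is transmitted before slot $0$, so $Q^\circ\triangleq Q_0-A([-k,0))\ge0$. By~\eqref{eq:cert},
\begin{equation}\label{eq:com}
a(v)^k\,\Pb(\mathcal E_{j,\bm i})
=\E\bigl[v^{Q_0-Q^\circ};\mathcal E_{j,\bm i}\bigr]
\le Ce^{\sum_s\chi_s}\,\E'\bigl[e^Yv^{-Q^\circ};\mathcal E_{j,\bm i}\bigr].
\end{equation}

Let $Z^\circ$ be the number of first attempts that would be made in $[-L,0)$ if a new packet were always available there. It depends only on the history before $-L$ and on the later channel variables. The main window has no idle slot, so on $\mathcal E_j$,
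\[
Q^\circ=Q_{-L}+A([-L,-k))-Z^\circ .
\]
Condition on the history before $-L$ and on the channel variables. This fixes $Y$, $Q_{-L}$ and $Z^\circ$. Under $\Pb'$, the variable $A([-L,-k))$ remains binomial, with $jK$ trials and success probability in $[c,1-c]$. For $j\ge1$, its point probabilities are at most $C/\sqrt{jK}$. Since $\sum_{n\ge0}v^{-n}\le C/g$, inequalities~\eqref{eq:Y} and~\eqref{eq:com} give
\begin{equation}\label{eq:onelist}
\Pb(\mathcal E_{j,\bm i})\le\frac{C}{\sqrt{1+j}}\,a(v)^{-k}\exp\Bigl\{\sum_s\chi_s\Bigr\}.
\end{equation}
For $j=0$, the same bound follows from $v^{-Q^\circ}\le1$.

\subsection*{Step 4: Summation over the lists}
For $s<-L$, relations~\eqref{eq:levels} and~\eqref{eq:size} give $z/\hat a(v_s)-1\ge cg$. Also, $c\log x_2(s)\le H(s)-1\le C$. Hence~\eqref{eq:sign} yields
\[
\chi_s\le-cg\log x_2(s)\le0\qquad(s<-L).
\]
In a window, $\log x_2(s)\ge\delta$. Thus $\sum_{s<-L}\chi_s\le-c|\bm i|$, where $|\bm i|$ is the sum of the entries of the list.

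If $M\ge3$, consider the $\min\{R,L\}$ slots $s<-L$ for which $s+R$ lies in the main window. Each satisfies
\[
x_2(s)\ge r_2(s)\ge1+p_2\bigl(e^{\lambda(s+R)}-1\bigr)\ge1+cg .
\]
Thus we also have $\sum_{s<-L}\chi_s\le-cg^2\min\{R,L\}$, and we may average the two bounds.

Lists have fewer than $N$ entries, so $\sum_{\bm i}e^{-c|\bm i|}\le C$. Moreover, $\chi_s=0$ for $s\ge0$. Summing~\eqref{eq:onelist} gives
\begin{equation}\label{eq:Ej}
\Pb(\mathcal E_j)\le\frac C{\sqrt{1+j}}\exp\bigl\{E_j(\epsilon)-cg^2\min\{R,L\}\one\{M\ge3\}\bigr\},
\end{equation}
where
\[
E_j(\epsilon)=jK\log a(v)-\beta\sum_{s=-L}^{-1}\log\Bigl(z-\frac{z-\hat a(v)}{H_\epsilon(s)}\Bigr).
\]
Here $H_\epsilon(s)$ is the value of $H(s)$ in the main window. It does not depend on $j$ or $\bm i$.

\subsection*{Step 5: Summation over the length of the main window}
We first show that $|H_\epsilon(s)-H_0(s)|\le C|\epsilon|$. Let $d_m(s)$ be the change in $\log x_m(s)$ when $\ell^*$ is replaced by $\ell^*+\epsilon$. Let $\Delta(s)$ be the diameter of $\{d_m(s):1\le m\le M\}$. In the main window $d_1(s)=\epsilon$, and all $d_m(s)$ vanish for $s\ge0$.

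The changes in the $\log r_m(s)$ lie in $q$ times the convex hull of $0$ and the $d_m(s+R)$. The change in $\lambda(s)$ is common to all $m$. Therefore $\Delta(s)\le q(\Delta(s+R)+|\epsilon|)$. It follows that $|d_m(s)|\le|\epsilon|/(1-q)$, which proves the claim.

Since $\hat a(w)=z$ and $\log a(w)=\theta$, Taylor's formula now gives
\begin{equation}\label{eq:taylor}
E_j(\epsilon)\le-\theta k+y_j\epsilon+CL\epsilon^2,\qquad
y_j=jK\mu-\sum_{s=-L}^{-1}\frac{\hat\mu}{H_0(s)},
\end{equation}
where $\mu=fw/a(w)$ and $\hat\mu=\beta\hat fw/z\asymp1$.

The function $y\mapsto\log a(e^y)-\beta\log\hat a(e^y)$ vanishes at $0$ and $\ell^*$. It is nonpositive between them by~\eqref{eq:chord}, and its second derivative is bounded. Its derivative at $\ell^*$ is $\mu-\hat\mu$, so Rolle's theorem gives $0\le\mu-\hat\mu\le Cg$. In the main window, $H_0(s)-1\asymp g$. Hence $\mu-\hat\mu/H_0(s)\asymp g$, and
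\begin{equation}\label{eq:y}
y_0\le-ck,\qquad y_{j+1}-y_j\asymp1/g .
\end{equation}

Choose $c_3$ so small that $y_j\le-ck$ for all $j\le c_3gk$. For these $j$ we have $L\le Ck/g$. Taking $\epsilon$ to be a sufficiently small constant times $g$ gives $E_j(\epsilon)\le-\theta k-cgk$. By~\eqref{eq:Ej}, these values of $j$ contribute at most $Ce^{-\theta k-cgk}$ in total.

For $j>c_3gk$ we have $c_3k/g\le L\le Cj/g^2$. Take $\epsilon=-\operatorname{sgn}(y_j)\,c_1g/\sqrt j$. By~\eqref{eq:y}, there is a real $j_*\ge0$ with $g|y_j|\ge c|j-j_*|$ for all $j$. By~\eqref{eq:Ej} and~\eqref{eq:taylor}, these values contribute at most
\[
Ce^{-\theta k-c\Phi(k)\one\{M\ge3\}}\sum_{j\ge1}\frac{e^{-c|j-j_*|/\sqrt j}}{\sqrt j}.
\]
The sum is bounded uniformly in $j_*$. The terms with $j_*/2\le j\le2j_*$ are at most $Cj_*^{-1/2}e^{-c|j-j_*|/\sqrt{j_*}}$, and the others are at most $e^{-c\sqrt j}$. Since $\Phi(k)\le gk$, the upper bound follows.\hfill$\square$

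\section{Proof of the Lower Bound in Theorem~\ref{thm:wait}}\label{app:lower}
It suffices to prove the two inequalities
\begin{equation}\label{eq:two}
\Pb(\dwait\ge k)\ge ce^{-Cgk},\qquad
\Pb(\dwait\ge k)\ge ce^{-\theta k-Cg^2R}.
\end{equation}
The first is used when $gk\le g^2R$, and the second otherwise.

\subsection*{The first inequality}
Put $f^+=(\beta+p_1g/2)/\E X$. Then $f<f^+<1$ and $f^+-f\le Cg$. Let $J=[t-n,t)$, and let $\Pb^+$ have arrival probability $f^+$ on $\bigcup_{i=0}^M(J-iR)$.

The derivation of~\eqref{eq:balance} is pathwise. It remains valid with $f^+$ in place of $f$, which replaces $g$ by $-p_1g/2$ and $\Xi$ by its recentered version $\Xi^+$. Hence
\[
\sum_{i=0}^{M-1}Q_{t-iR}\ge p_1gn/2-C\Xi^+(J),\qquad\E^+\Xi^+(J)\le C\sqrt n .
\]
Take $n=\lceil C(k/g+g^{-2})\rceil$ with $C$ large. By Markov's inequality, the sum is at least $Mk$ with $\Pb^+$-probability at least $1/2$.

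The second moment of $d\Pb^+/d\Pb$ is at most
\[
\Bigl(1+\frac{(f^+-f)^2}{f(1-f)}\Bigr)^{(M+1)n}\le Ce^{Cgk}.
\]
The Cauchy--Schwarz inequality and a union bound give $\sum_{i<M}\Pb(Q_{t-iR}\ge k)\ge ce^{-Cgk}$. Average over one period and use $W_t\ge Q_t$.

\subsection*{The second inequality}
It suffices to consider $W=W_0$. Attach the numbers of attempts to arrival slots. For $x>0$, let $\nu$ be the first $n$ for which
\[
\Sigma_n\triangleq\sum_{s=-n}^{-1}(A_sX_s-\beta)\ge x .
\]
By~\eqref{eq:root}, $z^{\Sigma_n}$ is a mean-one martingale, and the corresponding tilted walk has positive drift. Thus $d\Pb^*=z^{\Sigma_\nu}\one\{\nu<\infty\}\,d\Pb$ defines a probability measure, with density at most $z^{x+M}$.

Under $\Pb^*$, the marks $A_sX_s$, read backward from $-1$, follow the tilted law until step $\nu$ and the original law afterward. The two laws differ by factors $1+O(g)$. The marks with $s\ge0$ keep their law and are independent of the past.

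Attempt $i+1$ occurs at least $iR$ slots after arrival. Therefore
\[
U_{-\nu}\ge V_0\triangleq\sum_{i=1}^{M-1}\#\{s\in[-\nu-iR,-\nu):A_sX_s>i\}.
\]
Under $\Pb^*$, the variable $V_0$ has mean $\bar V=fR\sum_{i<M}iG_i$ and variance at most $CR$.

Let $V$ count the transmissions still owed at slot $W$ to packets that arrived before $0$. By~\eqref{eq:B}, $U_0\ge V_0+x-B$ and $U_0-V\le\beta W+B$. Hence
\begin{equation}\label{eq:Wlow}
\beta W\ge x+V_0-V-2B .
\end{equation}
With $\sigma=gR+\sqrt R$, we claim that
\begin{equation}\label{eq:V}
\E^*(V-\bar V)^+\le C\sigma .
\end{equation}

The packets started before slot $W$ are exactly those that arrived before $0$. Number them backward, with attempt counts $X^{(1)},X^{(2)},\dots$, and put
\[
\Psi(n)=\max_{i<M}\max_{n'\le n}\Bigl|\sum_{l=1}^{n'}\bigl(\one\{X^{(l)}>i\}-G_i\bigr)\Bigr| .
\]
Under $\Pb^*$, each summand has conditional mean $O(g)$ given the preceding attempt counts. Doob's inequality gives $\E^*\Psi(n)\le C(gn+\sqrt n)$.

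Let $J=[W-R,W)$. We next show that
\begin{equation}\label{eq:Xistar}
\E^*\Xi(J-nR)\le C(n+1)\sigma\qquad(n\ge0).
\end{equation}
All intervals $J'$ that enter this quantity lie in $[W-n'R,W)$, where $n'=n+M+1$.

First take $m\ge1$. Attempts with index $m$ occur in order of arrival. The packets making such an attempt in $J'$ are thus those with $X\ge m$ in a run of consecutive packets. Since deferrals are bounded, this run lies among the last $Cn'R$ packets. The sum of $\one\{X>m\}-p_m\one\{X>m-1\}$ over the run equals $\zeta^m(J')$. As $G_m=p_mG_{m-1}$, we get $|\zeta^m(J')|\le4\Psi(Cn'R)$.

For $m=0$, split $J'$ at slot $0$. The negative part lies in $[-n'R,0)$, where the $\zeta^0_s$, read backward, have conditional means $O(g)$. The arrivals in the nonnegative part are independent of $W$. Doob's inequality applies to both parts and completes the proof of~\eqref{eq:Xistar}.

By~\eqref{eq:balance}, every interval $J'$ of length $R$ satisfies
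\[
Z^1(J')-fR=\zeta^0(J')-\nabla Q(J')\le gR+\sum_{i=1}^{M-1}G_iD(J'-iR)+C\Xi(J').
\]
With~\eqref{eq:rise} and~\eqref{eq:Xistar}, this gives $\E^*(Z^1(J-nR)-fR)^+\le C\sigma$ for $0\le n<M$.

A packet that still owes attempt $i+1$ at slot $W$ started no earlier than $W-iR-C$. At most one packet starts per slot, so
\[
V\le\sum_{i=1}^{M-1}\bigl[G_iZ^1([W-iR,W))+\Psi(iR)+C\bigr].
\]
This proves~\eqref{eq:V}.

By~\eqref{eq:V}, the variance bound for $V_0$, and Markov's inequality, there is a constant $C_1$ with $\Pb^*(V-V_0\le C_1\sigma)\ge1/2$ for every $x$. Choose $x=\beta k+2B+C_1\sigma$. Then~\eqref{eq:Wlow} gives
\[
\Pb(W\ge k)\ge\tfrac12z^{-x-M}\ge ce^{-\theta k-Cg\sigma}.
\]
Since $g\sigma\le2g^2R+1$, the second inequality in~\eqref{eq:two} follows.\hfill$\square$

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}
Fix $\xi$, $R$ and $\bm p$. In this appendix, $O(\cdot)$ refers to $f\downarrow0$. For $y=f^{-1/2}$ and small $f$, we have $\E y^{A_sX_s-\beta}\le2y^{-\beta}\le1$. By the maximal inequality, the supremum in~\eqref{eq:U} exceeds $4$ with probability at most $f^2$.

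A bounded amount of work is cleared within a bounded number of slots without arrivals. A fixed interval contains two arrivals with probability $O(f^2)$. Up to $O(f^2)$, we may therefore compute $\Pb(W_t\ge2)$ from a single packet that enters an empty system in a slot $s<t$.

Let the multiples of $\xi$ be blocked. We need each of the slots $t$ and $t+1$ to be blocked or used by this packet. For $\xi\ge4$, this requires its first attempt to fail.

For $R=1$, the possible pairs $(s,t)$, up to a common shift by a multiple of $\xi$, are
\[
(-2,-1),\quad(-1,0),\quad(0,1).
\]
For $R=\xi-2$, the two attempts are not adjacent, so one of $t$ and $t+1$ must be blocked. The retransmission must then become pending in slot $-1$, with $t=-1$, or in slot $0$ or $1$, with $t=0$. The pairs are
\[
(-\xi,-1),\quad(1-\xi,-1),\quad(2-\xi,0),\quad(3-\xi,0).
\]
Each pair contributes $fp_1/\xi$. Hence
\[
\Pb(\dIF\ge2)=\frac{3fp_1}{\xi}+O(f^2),\qquad
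\Pb(\dwait\ge2)=\frac{4fp_1}{\xi}+O(f^2),
\]
and the ratio tends to $4/3$.\hfill$\square$

\end{document}
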